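# Can Oracle Floors Outlast Krylov Saturation?

Claude

*Autonomous unpublished manuscript*

## Abstract

A recent behavioral test excludes a family of in-context regression algorithms by comparing a model with the family's best output on each prompt. Its Krylov floor vanishes when the polynomial degree reaches the dimension $d$, which takes about $\log_2 d$ Newton updates. We determine what floor remains when every scalar is still chosen per prompt. The setting is noiseless isotropic Gaussian regression with $n\ge d$ examples, in exact arithmetic. Consider programs with $L$ updates, each making two matrix–matrix and two matrix–vector products. When $2^L\ge Cd\log d$ and $L\le c\sqrt d$, their geometric-mean floor is $\exp[-\Theta(2^L(\log(n/d)+L^2/d))]$. If also $L^2=o(d)$ and $n-d\gg L^2+\sqrt d$, the exponent is asymptotic to $2^L\log(n/d)$, and a fixed Newton schedule attains it with high probability. The mean floor follows a different law: it is $\exp[-\Theta(L^3(L^2+n-d))]$ when $C\log n\le L\le c\sqrt d$. In fixed dimension, we find the exact depths at which the Newton and GD++ floors vanish, and their rates in $n$ below those depths.

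## 1 Introduction

If a transformer outperforms every twelve-step gradient method, could the same kind of evidence rule out Newton's method? Anonymous (2026), our source paper, tests a computational explanation by letting an oracle choose its scalars separately for each prompt. For $k$ gradient-style updates, the oracle projects onto a Krylov space, and its error has an exact Gaussian law. Newton updates double the polynomial degree, so their enclosing Krylov space soon becomes all of $\mathbb R^d$. The source notes this saturation in its Appendix B.8 and leaves Newton and GD++ as viable alternatives.

We apply the oracle to these families directly. They have enormous degree but few free scalars. Parameter counting suggests that their floors stay positive, but does not give their size. Chebyshev lower bounds on an interval do not apply either: the oracle only needs a polynomial that is small at $d$ points, and it sees those points first.

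Our main step turns any accurate member of such a family into an accurate polynomial of degree below $d$. The Gaussian Krylov law then controls degrees far beyond the range in which it is stated.

Our contributions are:

- **A lower bound beyond saturation.** It covers polynomial families of any degree $K\ge d$ whose number of free scalars is at most a small multiple of $d$ (Theorem 4).
- **Matching bounds for matrix-state programs.** In the ranges given in the abstract, we determine the exponents of the geometric-mean and mean floors up to absolute constants, including at $n=d$ (Theorems 5 and 6).
- **Exact limits for Newton and GD++.** Their floors are positive precisely when $L+1<d$ and $2L-1<d$, respectively (Theorem 7).

## 2 Floors for nonlinear families

### 2.1 Task, risk, and two floors

Let $X\in\mathbb R^{n\times d}$ have iid $N(0,1)$ entries, with $n\ge d\ge2$. Let $w\sim N(0,I_d)$ be independent of $X$, and let $y=Xw$. Put
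$$S=X^\top X/n,\qquad r=X^\top y/n=Sw,\qquad \nu=n-d.$$
An estimate $z$ has risk $\mathbb E\|z-w\|^2/d$. If $z=g(S)r$, then $w-z=R(S)w$, where $R(x)=1-xg(x)$ is its *residual*.

For $P\ge1$ and $K\ge2$, a *$(P,K)$-family* is a set $\mathcal F=\{R_\theta:\theta\in\mathbb R^P\}$ with the following properties. The function $R_\theta(x)$ is a real polynomial of degree at most $K$ in $x$ and at most $K^2$ in $\theta$. It satisfies $R_\theta(0)=1$, and $\mathcal F$ contains the constant $1$. The parameters are unbounded.

Let $\lambda_1\le\dots\le\lambda_d$ be the eigenvalues of $S$. Let $\omega_i$ be the squared coordinates of $w/\|w\|$ in its eigenbasis. Define
$$Z_{\mathcal F}=\inf_{R\in\mathcal F}\sum_i\omega_iR(\lambda_i)^2,\qquad F^2_{\mathcal F}=\mathbb EZ_{\mathcal F},\qquad G_{\mathcal F}=\exp\mathbb E\log Z_{\mathcal F}.\tag{1}$$
The spectrum, the weights, and $\|w\|$ are independent. Hence the *mean floor* $F^2_{\mathcal F}$ is the infimum of risk over all measurable prompt-dependent choices of $\theta$. We call $G_{\mathcal F}$ the *typical floor*. We have $Z_{\mathcal F}\le1$ and, by Jensen's inequality, $G_{\mathcal F}\le F^2_{\mathcal F}$.

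Write $Z_k$ for the minimum in (1) over all residuals of degree at most $k$. Paquette & Trogdon (2023, Theorem 1.2(b)), as applied in the source's Appendix G, give for $k<d$
$$Z_k^{-1}\overset{\rm law}=1+\sum_{j=1}^k\prod_{i=1}^j\frac{A_i}{B_i},\qquad A_i\sim\chi^2_{n-i+1},\quad B_i\sim\chi^2_{d-i},\tag{2}$$
with all variables independent. For $k\ge d$, $Z_k=0$.

Throughout, $c,C>0$ are constants that may change between occurrences. They and the constants in $\asymp$ are absolute unless stated otherwise.

### 2.2 The rivals

A *matrix-state program* starts with the matrices $I,S$ and the vector $r$. Each update stores two new products $MM'$ and two new products $Mv$. Every factor is an arbitrary linear combination of the matrices or vectors stored before that update. The output is any linear combination of the stored vectors. Let $\mathcal M_L$ be the family with $L$ updates.

Before update $l$ there are $2l$ matrices and $2l-1$ vectors. Counting coefficients gives $P=8L^2+8L+1\le17L^2$. By induction, the residual has degree at most $K=2^L$ in $x$ and less than $2^{L+1}$ in $\theta$.

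We also study three specific families, with $L\ge2$ and $S_0(x)=x$:

| Family | $S_{l+1}$ | Residual | $P$ | $K$ |
|---|---|---|---|---|
| Newton | $S_l(1-\gamma_lS_l)$ | $1-\alpha S_L$ | $L+1$ | $2^L$ |
| GD++ | $S_l(1-\gamma_lS_l)^2$ | $\prod_{l=0}^{L-1}(1-\alpha_lS_l)$ | $2L-1$ | $(3^L-1)/2$ |
| Complex GD++ | $S_l(1-\gamma_lS_l)(1-\bar\gamma_lS_l)$ | $\prod_{l=0}^{L-1}(1-\alpha_lS_l)$ | $3L-2$ | $(3^L-1)/2$ |

The first is scaled Newton–Schulz inversion started from a multiple of $I$. The second is the feature-transforming update of von Oswald et al. (2023). The third allows $\gamma_l\in\mathbb C$, which amounts to keeping two real feature channels.

## 3 Reducing high degree to low degree

For a residual $R$ and $x>0$, define the relative distance to its complex roots by
$$\delta_R(x)=\min\Big\{1,\ \min_{R(z)=0}|1-x/z|\Big\}.$$

### 3.1 A few roots can represent many

**Lemma 1 (Root compression).** *Let $R(0)=1$ and $\deg R\le K$. For every integer $k\ge1$, there is a real polynomial $p$ with $p(0)=1$ and $\deg p\le k-1$ such that*
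$$\delta_R(x)\,|p(x)|\le|R(x)|^{k/K}\qquad\text{for all }x>0.$$

*Proof.* Write $R(x)=\prod_{j=1}^K(1-t_jx)$, allowing $t_j=0$. Let $\tau$ be the nondecreasing step function on $[0,1]$ that gives each $\operatorname{Re}t_j$ an interval of length $1/K$. Set
$$p(x)=\prod_{j=1}^{k-1}\big(1-\tau(j/k)x\big).$$
Fix $x$ with $\delta=\delta_R(x)>0$, and put $f(s)=\log\max\{\delta,|1-\tau(s)x|\}$. Since $|1-t_jx|\ge\max\{\delta,|1-x\operatorname{Re}t_j|\}$, we have $\int_0^1f\le K^{-1}\log|R(x)|$.

The function $f$ is nonincreasing up to a minimizer and nondecreasing afterward. Divide $[0,1]$ into $k$ equal cells, and let cell $i$ contain that minimizer. For $j<i$, we have $f\ge f(j/k)$ on cell $j$. For $j\ge i$, we have $f\ge f(j/k)$ on cell $j+1$. On cell $i$, we have $f\ge\log\delta$. Therefore
$$\log\delta+\log|p(x)|\le\log\delta+\sum_{j=1}^{k-1}f(j/k)\le k\int_0^1f.\qquad\square$$

### 3.2 Few parameters can target only a few eigenvalues

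We use Warren's bound in the form of Goldberg & Jerrum (1995, Corollary 2.1). For $N\ge P$, a list of $N$ polynomials of degree at most $D$ in $P$ real variables has at most $(8eDN/P)^P$ sign patterns, zeros included. Padding the list gives the bound $(8eDN)^P$ for all $N\ge1$.

**Lemma 2 (Root separation).** *Let $x_1,\dots,x_m$ be positive random variables. Suppose each $\log x_i$ has conditional density at most $M$ given the others. Let $\mathcal F$ be a $(P,K)$-family, let $I$ be an interval of length $\ell$, and let $0<\delta\le\min\{\ell,1/(16K)\}$. The probability that some $R\in\mathcal F$ has $\delta_R(x_i)<\delta$ for at least $b$ indices with $\log x_i\in I$ is at most*
$$(44K^3\ell/\delta)^P\,(34mMK^2\delta)^b.$$

*Proof.* Choose at most $\ell/\delta$ points $u$ whose logarithms form a $\delta$-net of $I$. Expand $R(u(1+s))=\sum_jc_js^j$. Call $u$ *marked* if $|c_j|(8\delta)^j\ge|c_0|$ for some $1\le j\le K$. Let $A_R$ be the union of the intervals $[\log u-\delta,\log u+\delta]$ over marked $u$.

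First, $A_R$ contains every $\log x\in I$ with $\delta_R(x)<\delta$. To see this, take a root $z$ with $|1-x/z|<\delta$ and a net point $u$ with $|\log(x/u)|\le\delta$. Then $s=z/u-1$ satisfies $|s|\le4\delta$. If $u$ were unmarked, then $|\sum_{j\ge1}c_js^j|<|c_0|$, contradicting $R(z)=0$.

Second, $A_R$ has length at most $34K^2\delta$. If every root had $|z/u-1|>8K\delta$, the elementary symmetric formulas would give $|c_j/c_0|<(8\delta)^{-j}$, and $u$ would be unmarked. So each marked $\log u$ is within $16K\delta$ of one of at most $K$ numbers $\log|z|$.

Third, $A_R$ is determined by the signs of the polynomials $c_j^2(8\delta)^{2j}-c_0^2$ in $\theta$. There are at most $K\ell/\delta$ of them, each of degree at most $2K^2$. Thus at most $(44K^3\ell/\delta)^P$ sets $A_R$ occur.

For a fixed set $A$, successive conditioning bounds the probability that it contains $b$ of the $\log x_i$ by $(mM|A|)^b$. A union bound finishes the proof. □

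The Gaussian spectrum satisfies the density hypothesis. Put $a_m=m(m+\nu)/2$.

**Lemma 3 (Wishart estimates).**

*(i) With the eigenvalues listed in random order, each log-eigenvalue has conditional density at most $\sqrt{nd}$ given the others.*

*(ii) For $1\le m<d$ and $s>0$, $\ \Pr\{\lambda_m\le s(m+\nu)^2/n^2\}\le(Cs)^{a_m}$.*

*(iii) For $1\le m\le d-2$, on the region $0<\lambda_1<\dots<\lambda_m\le cn^{-4}$, the density of $(\lambda_1,\dots,\lambda_m)$ is at least*
$$n^{-Ca_m}\prod_{i\le m}\lambda_i^{(\nu-1)/2}\prod_{i<j\le m}(\lambda_j-\lambda_i).$$

Appendix A proves the lemma. We also use the singular-value bounds of Davidson & Szarek (2001, Theorem II.13). For $t>0$, each of the events
$$\sqrt{n\lambda_1}<\sqrt n-\sqrt d-t,\qquad \sqrt{n\lambda_d}>\sqrt n+\sqrt d+t\tag{3}$$
has probability at most $e^{-t^2/2}$. Since $(m+\nu)/n\ge m/d$, integrating the tails in (ii) and (3) gives
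$$\mathbb E\log^+\frac{m^2\lambda_d}{d^2\lambda_m}\le C\quad(m<d),\qquad \mathbb E\max_i|\log\lambda_i|\le C\log n.\tag{4}$$

### 3.3 The Krylov law controls degrees above the dimension

**Theorem 4 (Floor beyond saturation).** *For each $\varepsilon\in(0,1)$, there are $c_\varepsilon,C_\varepsilon>0$ such that every $(P,K)$-family with $P\le c_\varepsilon d$ and $K\ge d$ satisfies, for all $n\ge d$,*
$$F^2_{\mathcal F}\ \ge\ G_{\mathcal F}\ \ge\ \exp\left\{-K\left[(1+\varepsilon)\log\frac nd+C_\varepsilon\frac{P+\log K}{d}\right]\right\}.$$

*Proof.* Put $\eta=\varepsilon/12$ and $b=4P$. Take $c_\varepsilon$ small enough that $b\le\eta^2d$. Define
$$k=\lceil\eta d\rceil,\qquad h=\lceil\eta^2d/b\rceil,\qquad k'=k-1+bh.$$
Then $k\le K$, $k'\le(1+2\eta)k$, and $k'+2\le2\eta d$.

**Separate the roots.** Let $\delta_*$ be the infimum, over $R\in\mathcal F$, of the $b$th smallest value of $\delta_R(\lambda_i)$. Apply Lemmas 2 and 3(i) with $I=[-1/\delta,1/\delta]$. Use (4) and Markov's inequality for log-eigenvalues outside $I$. For $\delta\le(nK)^{-C}$,
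$$\Pr\{\delta_*<\delta\}\le(CK^{11}n^8\delta^2)^P+C\delta\log n\le C\delta\log n.$$
Consequently, $\mathbb E\log(1/\delta_*)\le C\log(nK)$.

**Remove the exceptions.** Fix $R\in\mathcal F$. The set $\mathcal B=\{i:\delta_R(\lambda_i)<\delta_*\}$ has fewer than $b$ elements. Define the Fejér polynomial by
$$\Phi(\lambda_d\sin^2\vartheta)=\Big(\frac{\sin h\vartheta}{h\sin\vartheta}\Big)^2.$$
It has degree $h-1$ and $\Phi(0)=1$. On $(0,\lambda_d]$, it satisfies $0\le\Phi(x)\le\min\{1,\lambda_d/(h^2x)\}$. Hence, on that interval,
$$\Big|\prod_{i\in\mathcal B}(1-x/\lambda_i)\Phi(x)\Big|\le H:=\prod_{i=1}^b\max\Big\{1,\frac{\lambda_d}{h^2\lambda_i}\Big\}.$$
By (4) and $d/h\le b/\eta^2$,
$$\mathbb E\log H\le Cb+2\sum_{i=1}^b\log\frac b{\eta^2i}\le C_\varepsilon P.$$

**Compare the oracles.** Take $p$ from Lemma 1 and set
$$V(x)=p(x)\prod_{i\in\mathcal B}\big[(1-x/\lambda_i)\Phi(x)\big].$$
This is a residual of degree at most $k'$. It vanishes at the exceptional eigenvalues. At every other eigenvalue, $|V|\le H\delta_*^{-1}|R|^{k/K}$. Apply Jensen's inequality with the weights $\omega_i$ and take the infimum over $R$:
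$$Z_{k'}\le H^2\delta_*^{-2}\,Z_{\mathcal F}^{\,k/K}.\tag{5}$$

**Use the exact law.** We have $\mathbb E(A_i/B_i)=1+(\nu+3)/(d-i-2)$. By (2), Jensen's inequality, and concavity of the logarithm,
$$\mathbb E\log\frac1{Z_{k'}}\le\log d+k'\log\Big(1+\frac{\nu+3}{(1-2\eta)d}\Big)\le\log d+\frac{k'}{1-2\eta}\Big(\log\frac nd+\frac3d\Big).$$
Since $(1+2\eta)/(1-2\eta)\le1+\varepsilon/2$, taking expected logarithms in (5) gives
$$\frac1K\,\mathbb E\log\frac1{Z_{\mathcal F}}\le\Big(1+\frac\varepsilon2\Big)\log\frac nd+C_\varepsilon\frac{P+\log(nK)}d.$$
Finally, $\log n\le\log(n/d)+\log K$. Because $d\ge1/c_\varepsilon$, decreasing $c_\varepsilon$ ensures $C_\varepsilon/d\le\varepsilon/2$. □

## 4 Results

### 4.1 Each free scalar is worth about one example

**Theorem 5 (Typical floor).**

*(a) There are absolute constants $c,C$ such that, for all $n\ge d$, if $2^L\ge Cd\log d$ and $L\le c\sqrt d$, then*
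$$\log\frac1{G_{\mathcal M_L}}\asymp2^L\Big(\log\frac nd+\frac{L^2}d\Big).$$

*(b) Let $\mathcal F$ be $\mathcal M_L$, Newton, or complex GD++, with $P,K$ as in Section 2.2. Along any sequence with $K\ge d$, $P=o(d)$, and $(n-d)/(P+\sqrt d)\to\infty$,*
$$\frac{\log(1/Z_{\mathcal F})}{K\log(n/d)}\longrightarrow1\quad\text{in }L^1.$$
*One member of the family, chosen from $n,d,L$ alone, attains this exponent with probability tending to one.*

Appendix B gives the proof. For $n\le2d$, the exponent in (a) has order $K(n-d+P)/d$. Up to constants, $P$ free scalars therefore act like $P$ additional examples. Under the conditions of (b), even an oracle's choice among all matrix-state programs does not improve the leading exponent of a fixed Newton schedule.

The depth restriction has the right order. The floor of $\mathcal M_L$ is zero when $L\ge\sqrt{2d}$ (Appendix B.1).

### 4.2 Rare prompts determine the mean

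**Theorem 6 (Mean floor).** *There are absolute constants $c,C$ such that, for all $n\ge d$, if $C\log n\le L\le c\sqrt d$, then*
$$\log\frac1{F^2_{\mathcal M_L}}\asymp L^3(L^2+n-d).$$

Appendix C gives the proof. At $n=d$ and in this range of depths, the typical floor is $\exp[-\Theta(2^LL^2/d)]$, while the mean floor is $\exp[-\Theta(L^5)]$. The lower bound comes from prompts with order $L^2$ small eigenvalues spread over order $L$ scales. The source observes empirically that its largest exclusions depend on difficult prompts. Beyond saturation, such prompts change the dependence on depth itself.

### 4.3 Newton and GD++ have different floors

**Theorem 7 (Fixed dimension).** *Fix $d\ge2$ and $L\ge2$.*

*(a) Every $(P,K)$-family with $P<d$ has $Z_{\mathcal F}>0$ almost surely, for every $n\ge d$.*

*(b) For Newton and GD++, $Z_{\mathcal F}=0$ almost surely when $P\ge d$.*

*(c) For each of the three specific families, if $P<d$, then as $n\to\infty$,*
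$$F^2_{\rm Newton}\asymp n^{-2^L},\qquad F^2_{\rm GD++}\asymp n^{-(2^L-1)},\qquad F^2_{\rm complex\ GD++}\asymp n^{-(3^L-1)/2}.$$
*Here the constants depend on $d$ and $L$.*

Appendix D gives the proof. Part (c) extends the source's rate $n^{-k}$, which requires $k<d$, to exponents exponentially large in $d$.

In the source's dimension $d=20$, the Newton floor stays positive through 18 iterations. The floor of twelve-layer GD++ is exactly zero there, so no model can cross it. Excluding that family by the risk test requires $d\ge24$.

## 5 Relation to prior work

**Oracle floors and in-context optimization.** The per-prompt oracle and its reduction to (2) are from Anonymous (2026). Fu et al. (2024) connect trained transformers with Newton's method, and Vladymyrov et al. (2024) establish second-order convergence of GD++. Gatmiry et al. (2024) prove a depth lower bound logarithmic in the condition number. Their hard instance is chosen after the weights. Our scalars are chosen after a random instance.

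**Matrix iterations.** Chebyshev scaling of Newton inversion is due to Pan & Schreiber (1991). Amsel et al. (2025) optimize related polynomial compositions over a spectral interval. Yang et al. (2026) and Topollai & Choromanska (2026) adapt coefficients to the observed spectrum. Theorem 5 limits such adaptation for Gaussian linear systems. The square-root construction and parameter counting for polynomial evaluation go back to Paterson & Stockmeyer (1973). Removing outliers before applying a Chebyshev polynomial is also classical (Axelsson & Lindskog, 1986).

**Polynomials on finite sets.** Discrete Remez inequalities for all polynomials require more points than the degree (Yomdin, 2009). Heintz & Schnorr (1980) show that few test points suffice for polynomials with few parameters, and Forbes & Shpilka (2017) give robust versions. Lemma 2 follows that idea, but controls distances to roots. Lemma 1 is a form of equal-mass discretization of logarithmic potentials (Saff & Totik, 1997). Lemma 3(ii) is a rectangular version of an estimate of Szarek (1991). To our knowledge, the comparison (5) and the resulting floor exponents are new.

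## 6 Discussion and limitations

**What this means for behavioral tests.** Saturation of an enclosing Krylov space does not make a family untestable. Every $(P,K)$-family with fewer than $d$ scalars retains a positive floor. Mean and typical errors should be reported separately, since Theorems 5 and 6 give them different laws.

**Scope of the rivals.** Outputs must be polynomials in $S$ applied to $r$. Coordinate-dependent preconditioners and general attention networks are outside this scope. All statements concern exact arithmetic and noiseless isotropic data.

**What remains open.** The constants in Theorems 4–6 are not optimized and give no numerical floor at $d=20$. We evaluate no trained model. We do not determine the leading constant when $n-d=O(P+\sqrt d)$, the exact depth at which the floor of $\mathcal M_L$ vanishes, or the exponent of real GD++ in growing dimension.

## 7 Conclusion

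Per-prompt oracle floors persist well beyond Krylov saturation. For matrix-state programs, they last until depth of order $\sqrt d$. Root compression transfers the low-degree Gaussian law to these programs and, in the ranges of Theorem 5, gives their typical error exponent. A separate multiscale argument gives the much larger mean floor.

## A Wishart estimates

This section proves Lemma 3. The ordered eigenvalues $\mu_i=n\lambda_i$ have density (Muirhead, 1982, §3.2)
$$N_{n,d}^{-1}\prod_i\mu_i^{(\nu-1)/2}e^{-\mu_i/2}\prod_{i<j}(\mu_j-\mu_i),\qquad N_{n,d}=2^{nd/2}\pi^{-d/2}\prod_{j=1}^d\Gamma(\tfrac j2)\Gamma(\tfrac{\nu+j}2).$$

### A.1 Conditional density

In the variable $s=\log\mu$, the conditional density in (i) is proportional to $|f|$, where
$$f=\mu^{(\nu+1)/2}e^{-\mu/2}p(\mu),\qquad\deg p=d-1.$$
Define $\varphi_j$ by replacing $p$ with the orthonormal Laguerre polynomial of degree $j$ for the weight $\mu^\nu e^{-\mu}$. These functions are orthonormal in $L^2(ds)$.

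Differentiation in $s$ is antisymmetric, and $\varphi_j'+\mu\varphi_j/2$ lies in the span of $\varphi_0,\dots,\varphi_j$. Its matrix is therefore tridiagonal with zero diagonal. By the Laguerre recurrence, the off-diagonal entries have magnitude $\frac12\sqrt{(j+1)(j+1+\nu)}$. This is at most $\frac12\sqrt{nd}$ for $j<d$, so $\|f'\|_2\le\sqrt{nd}\,\|f\|_2$. Thus
$$\|f\|_\infty^2\le\int|ff'|\le\sqrt{nd}\,\|f\|_2^2\le\sqrt{nd}\,\|f\|_\infty\|f\|_1,$$
which proves (i).

### A.2 Small eigenvalues

Direct cancellation gives
$$\rho_m:=\frac{N_{n+m,d-m}}{N_{n,d}}=2^{-a_m}\pi^{m/2}\prod_{i=1}^m\frac{\Gamma((n+i)/2)}{\Gamma((d-m+i)/2)}\prod_{j=1}^{2m}\Gamma\big(\tfrac{\nu+j}2\big)^{-1}.$$
For $x\ge1/2$, we have $-2\le\Gamma'(x)/\Gamma(x)\le\log x$. So the first product lies between $e^{-2a_m}$ and $n^{a_m}$.

For $1/2\le x\le n$, we have $(cx)^x\le\Gamma(x)\le2n^x$. The arguments in the last product sum to $2a_m+m/2\le3a_m$, and their average is at least $(m+\nu)/2$. Using convexity of $x\log x$ for the upper bound, we obtain
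$$n^{-Ca_m}\le\rho_m\le\big(Cn/(m+\nu)^2\big)^{a_m}.\tag{6}$$

For (ii), bound $\mu_j-\mu_i$ by $\mu_j$ whenever $i\le m<j$. Integrating the top $d-m$ eigenvalues then contributes at most $N_{n+m,d-m}$. On $\{\mu_m\le u\}$, the bottom $m$ contribute at most
$$u^{m(m-1)/2}\big(2u^{(\nu+1)/2}\big)^m=2^mu^{a_m}.$$
Take $u=s(m+\nu)^2/n$ and apply (6).

For (iii), restrict the top eigenvalues to exceed $d^2\mu_m$. The product of cross differences is then at least $\frac34\prod_{j>m}\mu_j^m$. Since $d^2\mu_m\le c/n$, part (ii) for dimensions $(n+m,d-m)$ shows that this restriction keeps at least half of $N_{n+m,d-m}$. Also $\prod_{i\le m}e^{-\mu_i/2}\ge1/2$. Now apply (6). Changing variables to $\lambda$ contributes the factor $n^{a_m}\ge1$. □

## B Constructions and the typical floor

### B.1 Three constructions

**Chebyshev schedules.** For $0<\alpha<\beta$, define
$$Q_N(x)=\tau_N^{-1}T_N\Big(\frac{\beta+\alpha-2x}{\beta-\alpha}\Big),\qquad\tau_N=T_N\Big(\frac{\beta+\alpha}{\beta-\alpha}\Big)>1,$$
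where $T_N$ is the Chebyshev polynomial. On $[\alpha,\beta]$,
$$|Q_N|\le2\varrho^N,\qquad\varrho=\frac{\sqrt\beta-\sqrt\alpha}{\sqrt\beta+\sqrt\alpha}\le e^{-2\sqrt{\alpha/\beta}}.$$
The doubling and tripling formulas give
$$1-Q_{2N}=\frac{2\tau_N^2}{2\tau_N^2-1}(1-Q_N)(1+Q_N),$$
$$1-Q_{3N}=(1-Q_N)\,\frac{4\tau_N^2(1+Q_N+Q_N^2)-3}{4\tau_N^2-3}.$$

The first identity is a scaled Newton step. It updates the matrix $Q_N(S)$ and the vector $(I-Q_N(S))w$ with one product of each kind. At $N=1$, that vector is a multiple of $r$. So $Q_{2^L}$ belongs to both Newton and $\mathcal M_L$.

The quadratic factor in the second identity has no real zero. It is therefore a positive multiple of $|1-\gamma(1-Q_N)|^2$ for some $\gamma\in\mathbb C$. So $\prod_{l<L}Q_{3^l}$ belongs to complex GD++.

Choose $[\alpha,\beta]$ from (3), with $0<t<\sqrt n-\sqrt d$. Each of these fixed schedules has relative squared error at most
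$$4^L\Big(\frac{\sqrt d+t}{\sqrt n}\Big)^{2K}\le4^L\exp\Big\{-K\Big(\log\frac nd-\frac{2t}{\sqrt d}\Big)\Big\},\tag{7}$$
with probability at least $1-2e^{-t^2/2}$.

**Arbitrary low-degree residuals.** Use one matrix product per update to store successive powers of $S$. At update $l$, one vector product can apply $\lfloor l/2\rfloor$ real factors of degree at most two. Over $L$ updates this applies $\lfloor L^2/4\rfloor$ factors. Factoring $g$ shows that every real residual $1-xg(x)$ of degree at most $L^2/2$ is attainable. When $L\ge\sqrt{2d}$, the residual $\prod_i(1-x/\lambda_i)$ gives zero error.

**Deflation.** Let $m=\lfloor(L-1)^2/2\rfloor$, and suppose $1\le m<d$. Run the two preceding constructions in parallel for $L-1$ updates. One produces a vector $z_Q$ with residual $Q=Q_{K/2}$ for $[\lambda_m,\lambda_d]$, together with the matrix $Q(S)$. The other produces $z_J$ with residual $J=\prod_{i\le m}(1-x/\lambda_i)$. The last update forms $z_Q+Q(S)z_J$, whose residual is $QJ$. Hence
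$$Z_{\mathcal M_L}\le4(\lambda_d/\lambda_1)^{2m}\exp\big(-2K\sqrt{\lambda_m/\lambda_d}\big).\tag{8}$$

### B.2 Proof of Theorem 5

In (a), Theorem 4 gives the upper bound on $\log(1/G)$. Since $\log(1/Z)\ge0$, it suffices to prove the reverse bound on an event of probability at least $1/2$. Taking $c$ small makes $d$, and hence $L$, as large as needed.

If $n\ge2d$, use (7) with $t=\sqrt d/10$. It gives $\log(1/Z)\ge\frac12K\log(n/d)$. This suffices because $L^2/d\le\log(n/d)$.

If $n\le2d$, Lemma 3(ii) and (3) give, with probability at least $1/2$,
$$\lambda_d\le C,\qquad\lambda_1\ge c/d^2,\qquad\lambda_m\ge c(m+\nu)^2/d^2.$$
Then (8) yields $\log(1/Z)\ge cK(m+\nu)/d-Cm\log d$. The hypothesis on $K$ absorbs the last term. Finally, $m\asymp L^2$ and $\nu/d\ge\log(n/d)$.

In (b), all three families have $\log K=O(P)$. The hypotheses give $P/d=o(\log(n/d))$ and $\sqrt d\log(n/d)\to\infty$. By Theorem 4, the displayed ratio has mean at most $1+o(1)$.

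Take $t=(\sqrt d\log(n/d))^{1/2}$ in (7). This is eventually admissible because $\sqrt n-\sqrt d\ge\frac12\sqrt d\log(n/d)$. The factor $4^L$ is negligible, since $L\le P=o(K\log(n/d))$. So the fixed schedule attains the exponent, and the ratio is at least $1-o(1)$ with probability tending to one. The ratio is nonnegative, so these two bounds imply convergence in $L^1$. □

## C The mean floor

This section proves Theorem 6. Here $K=2^L$. By choosing the constant in $L\ge C\log n$ last, we may assume that $K$ exceeds any required fixed power of $n$.

### C.1 Upper bound

Let $m=\lfloor(L-1)^2/2\rfloor$. Suppose that
$$\lambda_m\ge K^{-1/2},\qquad\lambda_1\ge e^{-K^{1/4}},\qquad\lambda_d\le K^{1/2}.$$
Then (8) gives $Z\le e^{-K^{1/2}}$. By Lemma 3(ii) and (3), these conditions fail with probabilities at most $K^{-a_m/4}$, $Cne^{-K^{1/4}/2}$, and $e^{-K^{1/2}/8}$, respectively. Since $Z\le1$ and $a_mL\le n^3\le K^{1/8}$,
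$$F^2_{\mathcal M_L}\le4K^{-a_m/4}\le\exp\{-cL^3(L^2+\nu)\}.$$

### C.2 A multiscale set of prompts

Put $\Gamma_0=1+e^{320}$ and $N=68L$. Choose scales $s_1<\dots<s_{2L}$ with consecutive ratio $\Gamma_0$ and $2s_{2L}=cn^{-4}$, where $c$ is from Lemma 3(iii). Divide each window $[s_j,2s_j]$ into $2N$ equal cells and keep every other cell. In this subsection and the next, $m=2LN=136L^2\le d/2$ is the number of kept cells.

Let $\pi$ be the law of independent uniform points, one in each kept cell. All points, cell lengths, and gaps between cells are at least $K^{-C}$. Lemma 3(iii) therefore gives the inequality of measures
$$\operatorname{Law}(\lambda_1,\dots,\lambda_m)\ge K^{-Ca_m}\,\pi.\tag{9}$$

Under $\pi$, each logarithm has density at most $4N$. The logarithms lie in an interval of length $\ell\le CL$. We may assume $\ell,m,N\le K$. Apply Lemma 2 with $b=2P$ and $\delta=K^{-13}$. Its failure probability is at most $(44\cdot136^2/K)^P\le1/2$.

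On the remaining event, fix any $R\in\mathcal M_L$. Call a point $x$ *good* if $\delta_R(x)\ge\delta$. Fewer than $2P\le34L^2$ points are not good. Hence at least $L$ windows contain at least $N/2$ good points each. Select $L$ such windows, with scales $\sigma_1<\dots<\sigma_L$ and sets of good points $\mathcal T_1,\dots,\mathcal T_L$.

### C.3 No residual is small at every scale

Let $t$ be the reciprocal of a root of $R$. Define
$$\Lambda_j(t)=\frac1{|\mathcal T_j|}\sum_{x\in\mathcal T_j}\log|1-tx|,\qquad y_j=\sigma_j|t|.$$
We claim that
$$\Lambda_j(t)\ge-32\min\{1,y_j\},\qquad\text{and}\qquad\Lambda_j(t)\ge\log(y_j-1)\ \text{ if }y_j>1.\tag{10}$$
The second bound is the triangle inequality. For the first, if $y_j\le1/4$, every summand is at least $\log(1-2y_j)\ge-4y_j$.

If $y_j>1/4$, order the points of $\mathcal T_j$ by distance from $\operatorname{Re}(1/t)$. They are $\sigma_j/(2N)$-separated, so the $i$th lies at distance at least $(i-1)\sigma_j/(4N)$. For $i\ge2$ this gives $|1-tx|\ge(i-1)/(16N)$. For $i=1$, goodness gives $|1-tx|\ge\delta$. Therefore
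$$\Lambda_j(t)\ge\frac2N\Big(\log\delta+\sum_{i=1}^N\log\frac i{16N}\Big)\ge-\frac{13\log2}{34}-2\log(16e)\ge-8.$$
This proves (10).

Now put $U(t)=\sum_{j=1}^L2^{-j}\Lambda_j(t)$. Let $j_*$ be the first index with $y_j>1$, or $L$ if there is none. For $j<j_*$, we have $y_j\le\Gamma_0^{-(j_*-1-j)}$. By (10), the terms with $j\le j_*$ sum to at least $-160\cdot2^{-j_*}$.

If $j_*<L$, every later term has $\Lambda_j\ge\log(\Gamma_0-1)=320$, and so $U(t)\ge0$. If $j_*=L$, then $U(t)\ge-160/K$. Summing over the at most $K$ roots gives
$$\sum_{j=1}^L\frac{2^{-j}}{|\mathcal T_j|}\sum_{x\in\mathcal T_j}\log|R(x)|\ge-160.$$
The total weight is at least $1/2$, so $|R(x)|\ge e^{-320}$ at some point. This holds for every $R\in\mathcal M_L$. Thus $Z\ge e^{-640}\min_i\omega_i$ on the event above.

Each $\omega_i$ has law $\operatorname{Beta}(1/2,(d-1)/2)$, so $\Pr\{\omega_i\le s\}\le C\sqrt{ds}$. A union bound gives $\mathbb E\min_i\omega_i\ge cd^{-3}$. By independence of the weights and the spectrum, and by (9),
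$$F^2_{\mathcal M_L}\ge cd^{-3}K^{-Ca_m}\ge\exp\{-CL^3(L^2+\nu)\}.\qquad\square$$

## D Fixed dimension

This section proves Theorem 7.

### D.1 Positivity and exact termination

For (a), apply Lemma 2 with $b=m=d$ and a fixed interval $I$. Since $P<d$, the probability bound tends to zero with $\delta$. Exhaust the line by countably many such intervals. Almost surely, there is then a $\delta>0$ such that every $R\in\mathcal F$ has an eigenvalue with $\delta_R(\lambda_i)\ge\delta$. At that eigenvalue $|R|\ge\delta^K$, so
$$Z_{\mathcal F}\ge\delta^{2K}\min_i\omega_i>0.\tag{11}$$

For (b), consider Newton first. Let $a,b$ be the two largest distinct values of $S_l$ on the spectrum. Choosing $\gamma_l=1/(a+b)$ merges them and keeps all values positive. After at most $d-1$ steps, one value remains, and $\alpha$ annihilates it. Any unused steps take $\gamma_l=0$.

For GD++, track the distinct values of $S_l$ at eigenvalues not yet annihilated. Choose $\alpha_l$ to annihilate one of them. If at least two remain, let $a,b$ be the largest two and take $\gamma_l=1/(a+\sqrt{ab}+b)$. This merges them and keeps the tracked values positive. Otherwise take $\gamma_l=0$. Each layer reduces the count by two, or reduces it to at most one. Thus $L$ layers suffice when $d\le2L-1$.

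### D.2 Lower bounds on the rates

By (3), for large $n$ all log-eigenvalues lie in a fixed interval of length $C_d/\sqrt n$ with probability at least $3/4$. Apply Lemma 2 with $b=m=d$, $M=\sqrt{nd}$, and $\delta=\eta/\sqrt n$. Its bound is $C_{d,K}\eta^{d-P}$, which is at most $1/4$ for small fixed $\eta$. So (11) holds with this $\delta$ on a spectral event of probability at least $1/2$. This gives $F^2\ge c_{d,K}n^{-K}$, as required for Newton and complex GD++.

Real GD++ needs a sharper estimate. Let $f(s)=s(1-\gamma s)^2$ with $\gamma\ne0$. For complex $v\ne0$, let $z_1,z_2,z_3$ solve $f(z)=v$. Then
$$1-f(s)/v=\prod_{j=1}^3(1-s/z_j).$$
At least one factor has modulus above $1/4$. Otherwise $u_j=z_j/s$ would satisfy $|u_j-1|\le1/3$. Vieta's formulas give $(\sum_ju_j)^2=4\sum_{i<j}u_iu_j$, or equivalently
$$\tfrac12\sum_{i<j}(u_i-u_j)^2=\sum_{i<j}u_iu_j.$$
The left side has modulus at most $\frac32\sum_j|u_j-1|^2\le\frac12$. The right side has modulus at least $3-2-\frac13=\frac23$, a contradiction.

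We deduce the following by induction on $l$. If every root $z$ of $S_l-v$ satisfies $|1-\lambda/z|\ge\delta$, where $\delta\le1$, then
$$|1-S_l(\lambda)/v|\ge4(\delta/4)^{2^l}.$$
The case $l=0$ is immediate. For the step, apply the hypothesis to each of the three preimages of $v$. Bound the largest factor below by $1/4$ and the other two by induction. If $\gamma_l=0$, the step is trivial.

Taking $v=1/\alpha_l$ for each nonzero $\alpha_l$ gives $|R(\lambda)|\ge(\delta/4)^{2^L-1}$ whenever $\delta_R(\lambda)\ge\delta$. Using this in place of $\delta^K$ in (11) proves the GD++ lower bound.

### D.3 Matching fixed schedules

After rescaling $S_l$, the three families respectively allow the maps
$$u\mapsto1-(1-u)^2,\qquad u\mapsto\tfrac14u(3-u)^2,\qquad u\mapsto1-(1-u)^3.$$
The middle map equals $1-\frac14(1-u)^2(4-u)$. The resulting residuals vanish at $x=1$ to orders $2^L$, $2^L-1$, and $(3^L-1)/2$. At fixed $d$, (3) implies $\mathbb E\|S-I\|^{2p}=O(n^{-p})$ for every fixed $p$. This proves the three upper bounds in (c). □
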